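# Equilibria of a discrete-choice LQG mean-field game on a regular polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the min-Linear Quadratic Gaussian (LQG) mean-field game, noisy agents steer toward one of several destinations and pay for straying from the population mean. For two destinations on a line, strong conformity is known to create asymmetric equilibria. This paper treats destinations at the vertices of any convex regular polytope, in any dimension, for identical agents with isotropic dynamics and costs and a centered isotropic Gaussian initial law. We prove that, at every level of conformity, each equilibrium other than the deadlock points to the center of a face, and that all directions along this face are unstable for the self-consistency map. Hence only the deadlock and consensus on a single vertex can be stable. Under strong conformity there is exactly one equilibrium per face, and its number of unstable directions is the dimension of the face. For the simplex with $K$ vertices and a small initial spread, we count the equilibria exactly at every level of conformity; there are never more than $2^K-1$. For the simplex with arbitrary unequal rewards, every stable equilibrium ranks all destinations except the most popular one in the order of their rewards.

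## 1 Introduction

A group facing two equivalent options can either split evenly or favor one of them. With more options, many other outcomes are conceivable. The group may keep a short list, settle between neighboring options, or rank the options although they are identical. A theory of collective choice should say which of these patterns are equilibria, and which are stable.

We study this question in a mean-field game (MFG), in the sense of Huang et al. (2006) and Lasry and Lions (2007). In the min-LQG model of Salhab et al. (2019), each agent pays for its control effort, for its final distance to the nearest destination, and, with weight $q$, for its distance to the population mean. Those authors solved the individual problem by a Hopf–Cole transformation and identified the equilibria with the fixed points of a finite-dimensional map $G$. For two symmetric destinations on a line, Lori and Grover (2026) proved that the even split, or *deadlock*, is unstable for large $q$, and deduced that at least two other equilibria exist. They left open the structure of the bifurcation, and the cases of higher dimension, more than two choices, and unequal preferences.

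For many options, the general tool is equivariant bifurcation theory (Golubitsky et al. 1988), applied to decision making by Franci et al. (2023). It produces equilibria on symmetry axes near a bifurcation point, but does not exclude other equilibria. Symmetry alone cannot exclude them: Lee and Lucas (2014) found hierarchies among identical options in a static model with bimodal heterogeneity.

Global descriptions exist for some static models. For the Curie–Weiss–Potts model, which is also the logit model of Brock and Durlauf (2002), all shares solve one scalar equation with at most two roots (Ellis and Wang 1990; Lee 2022). Related results place the critical points of equal Gaussians on a regular simplex (Edelsbrunner et al. 2013), and of equal charges on a regular polygon (Bilogliadov 2014), on symmetry axes. For charges on the Platonic solids, Edelsbrunner et al. (2025) list the equilibria numerically and prove that the listed ones exist. The global arguments rely on explicit formulas, whereas the min-LQG map is an average of ratios of Gaussian integrals over Voronoi cells.

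We consider isotropic agents with a centered Gaussian initial law, and destinations at the vertices of a convex regular polytope. This includes $K$ interchangeable options (the simplex), $K$ equally spaced headings in the plane, and the Platonic solids. The results are as follows.

- **All regular polytopes, all $q$.** Every equilibrium other than the deadlock points to the center of a face. It is unstable unless that face is a vertex (Theorem 4.1).
- **All regular polytopes, large $q$.** There is exactly one equilibrium for each face, with as many unstable directions as the face has dimensions (Theorem 4.2).
- **The simplex.** Each split with exactly two distinct positive shares is an equilibrium for exactly one $q$ (Theorem 5.2). If the initial spread is small, or if $K=2$, we find all folds of the bifurcation diagram and the exact number of equilibria for every $q$ (Theorem 5.4).
- **The simplex with unequal rewards.** At a stable equilibrium, only the winner can be out of order (Theorem 5.6). Conformity can make the worst option win, but the best option then finishes second.

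The map $G$ is a rescaled gradient $\nabla\Psi$, so the bivector $\nabla\Psi(h)\wedge h$ vanishes at equilibria. This bivector commutes with Gaussian smoothing. The key step is to show that, on a fundamental chamber of the polytope, smoothing keeps it in an orthant. This works because the Coxeter diagram of a regular polytope is a path. The statement is an analogue for bivectors of the convolution theorem of Eaton and Perlman (1977), and of the total positivity for reflection groups studied by Gross and Richards (1995). Its proof uses the idea of invariant convex sets for parabolic systems (Weinberger 1975). As in Lori and Grover (2026), stability always refers to fixed points of $G$.

Section 2 derives $G$, and Section 3 proves the positivity property. Section 4 classifies the fixed points. Section 5 treats the simplex.

## 2 The min-LQG MFG problem with several destinations

A representative agent has state $x\in\mathbb R^d$ and dynamics

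$$dx=(ax+bu)\,dt+\sigma\,dw,\qquad x(0)\sim\mathcal N(0,\rho^2I).$$

Given a continuous mean trajectory $X$, it chooses a square-integrable adapted control to minimize

$$\mathbb E\Big\{\int_0^T\Big(\frac q2|x-X|^2+\frac r2|u|^2\Big)dt+\min_{1\le j\le K}\Big(\frac C2|x(T)-y_j|^2-\mu_j\Big)\Big\}.$$

The trajectory $X$ is an *equilibrium* if the optimal state satisfies $\mathbb Ex(t)=X(t)$ for all $t$.

Throughout, $a,b,r,\sigma,T>0$ and $C>ar/b^2$ are scalars, as in Lori and Grover (2026), and $q,\rho\ge0$. The destinations $y_j$ are the vertices of a $d$-dimensional convex regular polytope $P$ centered at the origin. The rewards $\mu_j$ are zero except in Lemma 2.1 and Section 5.4.

### 2.1 Solution of the min-LQG MFG

Let $\kappa=b^2/r$, $\eta=\kappa/\sigma^2$, $B=\eta C$ and $\nu=\sqrt{a^2+\kappa q}$. Define

$$\alpha(t)^{-1}=\cosh\nu(T-t)+(\kappa C-a)\frac{\sinh\nu(T-t)}{\nu},$$

$$\tau(q)=B^2\sigma^2\int_0^T\alpha^2dt,\qquad \theta(q)=B\rho\,\alpha(0),\qquad \beta(q)=\tau(0)-\tau(q).$$

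The function $\alpha$ increases in $t$, and for $t<T$ it decreases to zero in $q$. Hence

$$\tau'<0,\quad\theta'\le0,\quad\beta'>0,\quad\beta(0)=0,\quad\lim_{q\to\infty}\tau=0,\quad\theta^2\le\frac{\rho^2\tau}{\sigma^2T}.\tag{2.1}$$

Let $\phi_t$ be the density of $\mathcal N(0,tI)$, with $\phi_0$ the point mass at zero. The letters $Z,\xi$ denote independent standard Gaussian vectors. Set

$$M(h)=\max_j(h\cdot y_j+\eta\mu_j),\qquad U_t=\phi_t*e^M,\qquad L_t=\log U_t,\qquad \Psi=\phi_{\theta^2}*L_\tau.\tag{2.2}$$

For $t>0$, the function $L_t$ is smooth and convex, with bounded derivatives of every positive order, and

$$\partial_tL=\tfrac12\Delta L+\tfrac12|\nabla L|^2.\tag{2.3}$$

The next lemma is an explicit form of the reduction of Salhab et al. (2019). We write $y_J$ for the destination that attains the minimum in the terminal cost.

**Lemma 2.1.** *The mean choice $m=\mathbb Ey_J$ puts the equilibria in bijection with the fixed points of*

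$$G(m;q)=\nabla\Psi(\beta m).\tag{2.4}$$

*Proof.* **Step 1: Best response.** Let

$$\dot p=\kappa p^2-2ap-q,\quad p(T)=C,\qquad \dot s=(\kappa p-a)s+qX,\quad s(T)=0.$$

Then $\alpha(t)=\exp\int_t^T(a-\kappa p)$, since both reciprocals solve $\ddot f=\nu^2f$ with the same terminal data. Write $u=-(b/r)(px+s)+\tilde u$. As $|y_j|$ does not depend on $j$, completing the square turns $\eta$ times the cost into

$$\text{const}+\mathbb E\Big\{\frac{b^2}{2\sigma^2}\int_0^T|\tilde u|^2dt-M(z(T))\Big\},\qquad z(t)=B\Big(\alpha x-\kappa\int_t^T\alpha s\Big).$$

Here $dz=B\alpha(b\tilde u\,dt+\sigma\,dw)$ and $z(0)=h+\theta\xi$, with $h=-B\kappa\int_0^T\alpha s$.

Put $\tau_t=B^2\sigma^2\int_t^T\alpha^2$. By Itô's formula and Eq. (2.3), the last expectation equals

$$-\Psi(h)+\tfrac12\,\mathbb E\int_0^T\big|b\tilde u/\sigma-B\sigma\alpha\nabla L_{\tau_t}(z)\big|^2dt.$$

So the unique optimal control is $b\tilde u=\kappa C\alpha\nabla L_{\tau_t}(z)$. Under this control, $\nabla L_{\tau_t}(z(t))$ is a bounded martingale, by the gradient of Eq. (2.3). By Girsanov's theorem, $z(T)$ has a positive density, so the martingale converges to $\nabla M(z(T))=y_J$. Its expectation is therefore $m=\nabla\Psi(h)$ at all times.

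**Step 2: Consistency.** The mean $\bar x=\mathbb Ex$ and the costate $\pi=p\bar x+s-C\alpha m$ satisfy

$$\dot{\bar x}=a\bar x-\kappa\pi,\quad\dot\pi=-a\pi+q(X-\bar x),\quad\bar x(0)=0,\quad\pi(T)=C(\bar x(T)-m).$$

For any pair $(X,m)$, this is the optimality system of a strictly convex LQ problem, so it has a unique solution. That solution obeys the above formula for $\pi$, and the computation of $dz$ gives $B\bar x(T)=h+\tau m$.

By uniqueness, $\bar x=X$ exactly when $X$ solves the system with $q=0$. That solution has the form $X=R(t)m$, with $R$ scalar and independent of $q$. For this $X$ we get $h=(BR(T)-\tau(q))m$. Since $h=0$ when $q=0$, we have $BR(T)=\tau(0)>0$, and so $h=\beta m$. ∎

For $d=1$, the substitution $m=vy_1+(1-v)y_2$ turns $G$ into the scalar map of Lori and Grover (2026).

The linearization $DG=\beta\nabla^2\Psi$ is symmetric and positive semidefinite. A fixed point is *stable* if all its eigenvalues are less than $1$, and *nondegenerate* if none equals $1$. Its *index* is the number of eigenvalues greater than $1$. With zero rewards, the deadlock $m=0$ is always a fixed point.

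## 3 Properties of the map $G$

### 3.1 Symmetry of $G$

Let $\Gamma$ be the symmetry group of $P$. The functions in Eq. (2.2) are $\Gamma$-invariant, so $G$ is equivariant. Fix faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_k=k$, and let $c_k$ be the centroid of $F_k$. We use the following standard facts (Coxeter 1973; Humphreys 1990, Section 1.12).

1. The $c_k$ form a basis. The images under $\Gamma$ of the cone $\mathcal C$ that they generate cover $\mathbb R^d$ and have disjoint interiors. On $\mathcal C$, $M(h)=c_0\cdot h$.
2. The reflection $\gamma_k$ in the wall of $\mathcal C$ opposite to $c_k$ belongs to $\Gamma$. The stabilizer $\Gamma_h$ of $h\in\mathcal C$ is generated by those $\gamma_k$ that fix $h$.
3. The inward unit normals $n_k$ of these walls satisfy $n_k\cdot n_l<0$ if $|k-l|=1$, and $n_k\cdot n_l=0$ if $|k-l|\ge2$.

### 3.2 Cones preserved by Gaussian smoothing

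Let $\Gamma$ act orthogonally on a finite-dimensional Euclidean space $\mathcal V$. Then $E_k=(1+\gamma_k)/2$ is the orthogonal projection onto the vectors fixed by $\gamma_k$. If $f:\mathbb R^d\to\mathcal V$ is equivariant and grows at most exponentially, then

$$(\phi_t*f)(h)=\int_{\mathcal C}S_t(h,x)f(x)\,dx,\qquad S_t(h,x)=\sum_{\gamma\in\Gamma}\phi_t(h-\gamma x)\,\gamma.\tag{3.1}$$

**Lemma 3.1.** *Let $\mathcal D\subset\mathcal V$ be a closed convex cone with $E_k\mathcal D\subset\mathcal D$ for all $k$. Then $S_t(h,x)\mathcal D\subset\mathcal D$ for all $h,x\in\mathcal C$ and $t>0$.*

*Proof.* Take $f$ smooth, compactly supported and equivariant, with $f(\mathcal C)\subset\mathcal D$. Let $\omega=\phi_t*f$, let $\hat\omega$ be its nearest point in $\mathcal D$, and put $z=\omega-\hat\omega$. The map $\omega\mapsto z$ is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,\mathcal D)^2$. It is monotone and Lipschitz, and $|z|\le|\omega|$.

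On the $k$th wall, equivariance gives $\gamma_k\omega=\omega$ and $\gamma_k\partial_{n_k}\omega=-\partial_{n_k}\omega$. There $E_k\hat\omega\in\mathcal D$ and $|\omega-E_k\hat\omega|=|E_kz|\le|z|$. The nearest point is unique, so $\gamma_k$ fixes $\hat\omega$, and hence $z$. Thus $z\cdot\partial_{n_k}\omega=0$ on the wall.

Integration by parts therefore has no boundary term, and

$$\frac d{dt}\int_{\mathcal C}|z|^2=\int_{\mathcal C}z\cdot\Delta\omega=-\sum_l\int_{\mathcal C}\partial_lz\cdot\partial_l\omega\le0$$

by monotonicity. The integral vanishes at $t=0$, so $\omega(\mathcal C)\subset\mathcal D$ for all $t$.

Now let $f|_{\mathcal C}$ be a fixed vector of $\mathcal D$ times an approximate point mass at an interior point $x$. Eq. (3.1) gives the claim for such $x$, and continuity gives it on the boundary. ∎

**Lemma 3.2.** *The hypothesis of Lemma 3.1 holds for the cones*

$$\mathcal C^*=\operatorname{cone}\{n_k\}\subset\mathbb R^d,\qquad \mathcal B=\operatorname{cone}\{c_i\wedge c_j:i<j\}\subset\Lambda^2\mathbb R^d.$$

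*Proof.* We have $E_kn_k=0$, and $E_kn_l=n_l-(n_l\cdot n_k)n_k\in\mathcal C^*$ for $l\ne k$.

The coefficient of $c_l$ in a vector $x$ is $(n_l\cdot x)/(n_l\cdot c_l)$. Apply this to $E_kc_k=c_k-(n_k\cdot c_k)n_k$. Fact 3 shows that $E_kc_k$ is a nonnegative combination of $c_{k-1}$ and $c_{k+1}$, where $c_{-1}=c_d=0$.

The reflection $\gamma_k$ fixes every other $c_j$. For $j>k$ it follows that $E_k(c_k\wedge c_j)=(E_kc_k)\wedge c_j$, which lies in $\mathcal B$ because $k+1\le j$. The case $c_i\wedge c_k$ with $i<k$ is the same, and the remaining generators are fixed. ∎

### 3.3 Positivity of the angular derivative

For a function $f$, write $\mathcal Rf(h)=\nabla f(h)\wedge h$. The components of $\mathcal R$ generate rotations, so $\mathcal R$ commutes with convolution by $\phi_t$. If $f$ is invariant, then $\mathcal Rf$ is equivariant.

**Theorem 3.3.** *Let $\tau>0$, $\theta\ge0$ and $h\in\mathcal C$.*

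*(i) If $h$ is not a multiple of any $c_k$, then $\mathcal R\Psi(h)\in\mathcal B\setminus\{0\}$.*

*(ii) If $h$ is a positive multiple of $c_k$, then $\mathcal R\Psi(h)=0$, and $\partial_{c_j}\mathcal R\Psi(h)\in\mathcal B\setminus\{0\}$ for every $j\ne k$.*

*Proof.* We may assume $d\ge2$.

**Step 1: A positive integral representation.** In the interior of $\mathcal C$, $\mathcal Re^M=e^Mc_0\wedge h\in\mathcal B$. By Lemmas 3.1 and 3.2, $\mathcal RU_t\in\mathcal B$ on $\mathcal C$.

Each coordinate of $\mathcal RU_t$ in the basis $c_i\wedge c_j$ is real analytic, and is the derivative of $U_t$ along a nontrivial one-parameter rotation group. If it vanished identically, that group would preserve $U_t$. Gaussian convolution is injective on functions of exponential growth, so the group would preserve $M$, and hence $P$. This is impossible, since $\Gamma$ is finite. Thus all coordinates are positive almost everywhere on $\mathcal C$.

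If $\theta>0$, then $\mathcal R\Psi=\phi_{\theta^2}*(\mathcal RU_\tau/U_\tau)$. If $\theta=0$, then $\mathcal R\Psi=U_\tau^{-1}\,\phi_{\tau/2}*\mathcal RU_{\tau/2}$. In both cases, for some $t>0$,

$$\mathcal R\Psi(h)=A(h)\int_{\mathcal C}S_t(h,x)f(x)\,dx,\tag{3.2}$$

where $A$ is smooth and positive, and $f$ has positive coordinates almost everywhere.

In the same basis, the matrix $S_t(h,x)$ has nonnegative entries that are analytic in $x$. So the integral is nonzero unless $S_t(h,\cdot)$ vanishes identically.

**Step 2: Points off the rays.** Up to a positive factor, $S_t(h,x)=\sum_\gamma e^{(\gamma^{-1}h)\cdot x/t}\gamma$. Distinct exponentials are linearly independent over the polynomials, and the coefficient of $e^{h\cdot x/t}$ is $\sum_{\gamma\in\Gamma_h}\gamma$.

In case (i), $h$ has positive coefficients on two vectors $c_i,c_j$. By Fact 2, $\Gamma_h$ fixes $c_i\wedge c_j$, so this sum is nonzero. This proves (i).

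**Step 3: Points on a ray.** In case (ii), the range of $S_t(h,x)$ is fixed by every $\gamma_l$ with $l\ne k$. A bivector fixed by $\gamma_l$ lies in $\Lambda^2(n_l^\perp)$, so its expansion does not involve $c_l$. Hence $S_t(\cdot,x)$ vanishes on the ray, and so does $\mathcal R\Psi$. It follows that

$$\partial_{c_j}S_t(h,x)=\lim_{\epsilon\downarrow0}\epsilon^{-1}S_t(h+\epsilon c_j,x)$$

has nonnegative entries. By Eq. (3.2), it remains to show that this matrix is not identically zero in $x$.

Let $e\ne0$ be the component of $c_j$ orthogonal to $h$. Then

$$\partial_{c_j}S_t=\partial_eS_t=t^{-1}\sum_\gamma(e\cdot\gamma x)\,\phi_t(h-\gamma x)\,\gamma.$$

The polynomial coefficient of $e^{h\cdot x/t}$ is now $\sum_{\gamma\in\Gamma_h}(e\cdot\gamma x)\gamma$. Evaluate it at $x=e$, apply it to $e\wedge h$, and take the inner product with $e\wedge h$. The result is $|h|^2\sum_{\gamma\in\Gamma_h}(e\cdot\gamma e)^2>0$. ∎

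## 4 The fixed points and the linearized map

### 4.1 Classification of the fixed points

We can now state the main theorem.

**Theorem 4.1.** *Let $P$ be any convex regular polytope, with zero rewards, and let $q,\rho\ge0$. Every fixed point $m\ne0$ of $G$ lies on the open segment from the origin to the centroid of a proper face $F$. If $\dim F=k$, then:*

*(i) $m$ is an eigenvector of $DG(m)$;*

*(ii) on the $k$ directions parallel to $F$, $DG(m)$ is a scalar greater than $1$;*

*(iii) on the $d-1-k$ directions orthogonal to these and to $m$, it is a scalar less than $1$.*

*In particular, the index is $k$ or $k+1$, and $m$ can be stable only if $F$ is a vertex.*

*Proof.* Since $G(\cdot\,;0)=0$, we have $q>0$. By symmetry, assume $h=\beta m\in\mathcal C$. Then $\mathcal R\Psi(h)=m\wedge\beta m=0$, so $m$ is a positive multiple of some $c_k$ by Theorem 3.3(i). Every destination is chosen with positive probability, so $m$ is interior to $P$.

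Put $V_-=\operatorname{span}\{n_l:l<k\}$ and $V_+=\operatorname{span}\{n_l:l>k\}$. By Fact 3, $\mathbb R^d=V_-\oplus\mathbb Rc_k\oplus V_+$ is an orthogonal decomposition. For $l<k$, both $c_l$ and $\gamma_lc_l$ lie in $F_k$, and their difference is a nonzero multiple of $n_l$. So $V_-$ is the space parallel to $F_k$.

The Hessian $\nabla^2\Psi(h)$ commutes with $\gamma_l$ for $l\ne k$, so each such $n_l$ is an eigenvector. Neighboring normals are not orthogonal, so they have the same eigenvalue. The Hessian therefore acts as a scalar $\lambda_\pm$ on $V_\pm$, and (i) follows.

For $j\ne k$, let $e$ be the component of $c_j$ orthogonal to $c_k$. It lies in $V_-$ if $j<k$, and in $V_+$ if $j>k$. Since $\mathcal R\Psi$ vanishes on the ray and $\nabla\Psi(h)=h/\beta$,

$$\partial_{c_j}\mathcal R\Psi(h)=\lambda_\pm\,e\wedge h+\beta^{-1}h\wedge e=(\lambda_\pm-\beta^{-1})\,c_j\wedge h.$$

This lies in $\mathcal B\setminus\{0\}$ by Theorem 3.3(ii). Taking $j<k$ gives $\beta\lambda_->1$, and taking $j>k$ gives $\beta\lambda_+<1$. ∎

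We call the eigenvalue in (i) the *radial* eigenvalue.

### 4.2 Strong social effect

The next result resembles the correspondence between Voronoi cells and critical points of steep potentials found by Gabrielov et al. (2007).

**Theorem 4.2.** *Let $P$ be any convex regular polytope, with zero rewards. For each $\bar\rho$ there is $\bar q$ with the following property. If $\rho\le\bar\rho$ and $q>\bar q$, the equilibria are in bijection with the nonempty faces of $P$, the deadlock corresponding to $P$ itself. All are nondegenerate, and the index of each is the dimension of its face.*

For example, there are $2K+1$ equilibria for a $K$-gon, $3^d$ for a cross-polytope, and $63$ for an icosahedron.

*Proof.* Fix $e=c_k/|c_k|$ and let $\psi(s)=\Psi(se)$. By Theorem 4.1, it suffices to study the positive zeros of $\beta\psi'(s)-s$.

Put $Y=e\cdot\nabla M(x+\sqrt\tau Z)$ and $W=e^{M(x+\sqrt\tau Z)}/U_\tau(x)$. Differentiating the Gaussian kernel gives

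$$\partial_e^2L_\tau(x)=\tau^{-1/2}\big(\mathbb E[WY\,e\cdot Z]-\mathbb E[WY]\,\mathbb E[W\,e\cdot Z]\big).\tag{4.1}$$

Since $M$ is Lipschitz, $\|W-1\|_{L^4}=O(\sqrt\tau)$ uniformly in $x$. Let $\ell^2=\tau+\theta^2$. By Eq. (2.1), $\ell^2=O(\tau)$ uniformly for $\rho\le\bar\rho$.

**Step 1: Near the origin.** Replace $W$ by $1$ in Eq. (4.1), and average over $x=se+\theta\xi$. By homogeneity of $M$,

$$\psi''(s)=\ell^{-1}\psi_0''(s/\ell)+O(1),\qquad\psi_0(s)=\mathbb EM(se+Z).$$

We have $\psi_0''(0)>0$, because $M$ is convex and is not affine on any line. So there is $\epsilon>0$ such that $\psi''\ge\epsilon/\ell$ on $[0,\epsilon\ell]$ for large $q$. Convexity and $\psi'(0)=0$ give $\psi'(s)\ge\min(\epsilon s/\ell,\epsilon^2)$.

Since $\beta\to\tau(0)>0$, for large $q$ we get $\beta\psi''(0)>1$, and $\beta\psi'(s)>s$ on $(0,\beta\epsilon^2)$. The Hessian at the origin commutes with all $\gamma_l$, so it is scalar. Hence the deadlock has index $d$.

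**Step 2: Away from the origin.** There is $\epsilon_1>0$ such that $e\cdot\nabla M=M(e)$ almost everywhere within distance $\epsilon_1s$ of $se$. Eq. (4.1) is unchanged if $Y$ is replaced by $Y-M(e)$. The Cauchy–Schwarz inequality then gives

$$\psi''(s)\le\text{const}\cdot\tau^{-1/2}\,\mathbb P(\ell|Z|\ge\epsilon_1s)^{1/2}.$$

This tends to zero uniformly for $s\ge\beta\epsilon^2$. On that half-line, $\beta\psi'(s)-s$ therefore has negative derivative for large $q$. It also tends to $-\infty$, since $\psi'$ is bounded. So it has exactly one positive zero, and the radial eigenvalue there is less than $1$. Theorem 4.1 gives the index. ∎

**Remark 4.3.** Theorem 3.3 also holds with $U_\tau$ replaced by $U(h)=\sum_je^{h\cdot y_j}$. Indeed, $U$ is the pointwise limit of the convex functions $e^{-t|y_1|^2/2}U_t$ as $t\to\infty$, so $\mathcal RU\in\mathcal B$ on $\mathcal C$. The rest of the proof applies because $\phi_t*U$ is a multiple of $U$, and the rotations preserving $U$ permute the $y_j$. Thus Theorem 4.1 holds for mean-field spin models with spins at the vertices of $P$, in a centered isotropic Gaussian random field, at every temperature.

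Moreover, $|x|^{-p}$ is a positive mixture of Gaussians for $p>0$. So Theorem 3.3(i) for $U$, with $\theta=0$, shows that every nonzero critical point of $\sum_j|x-y_j|^{-p}$ lies on a ray through the centroid of a face.

## 5 Stability analysis and bifurcations for $K$ interchangeable destinations

Let $P$ be a simplex with $K\ge2$ vertices. Choose the unit of length so that $y_j=e_j-\mathbf 1/K$ in the hyperplane $\mathbf 1^\perp\subset\mathbb R^K$. We define $\Psi$ on all of $\mathbb R^K$ by Eq. (2.2) with $M(h)=\max_jh_j$. This only adds the mean coordinate $\bar h$ and a constant to the earlier function. Put

$$g_j=\partial_j\Psi,\qquad f_{ij}=-\partial_i\partial_j\Psi\quad(i\ne j).$$

Then $\sum_jg_j=1$ and $\partial_ig_i=\sum_{j\ne i}f_{ij}$. In terms of the shares $v_j=\mathbb P(J=j)$, the fixed-point equation is $v=g(\beta v)$. The chamber is $h_1\ge\dots\ge h_K$, and $\mathcal C^*$ consists of the zero-sum vectors with nonnegative partial sums.

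### 5.1 Monotonicity of the shares

**Lemma 5.1.** *Let $\tau>0$ and $\theta\ge0$.*

*(i) For distinct indices, $f_{ij}>0$ and $\partial_i\partial_j\partial_l\Psi>0$. If $h_i>h_j$, then $g_i>g_j$ and $f_{il}>f_{jl}$.*

*(ii) If $h_1\ge\dots\ge h_K$, then each sum $g_1+\dots+g_k$ is nonincreasing in $\tau$ and in $\theta$.*

*Proof.* First let $\theta=0$. Let $\Phi$ be the standard normal distribution function. The function $\lambda=\Phi'/\Phi$ is strictly decreasing. Put

$$\epsilon=\sqrt\tau,\qquad x=h/\epsilon,\qquad \lambda_i=\lambda(t-x_i),\qquad \Pi(t)=\prod_l\Phi(t-x_l).$$

Then $U_\tau=\epsilon\int e^{\epsilon t}(1-\Pi)\,dt$. For $n\ge1$ distinct indices,

$$\partial_{i_1}\cdots\partial_{i_n}U_\tau=(-\epsilon)^{1-n}\int e^{\epsilon t}\lambda_{i_1}\cdots\lambda_{i_n}\Pi\,dt.$$

Expanding the derivatives of $\log U_\tau$ gives (i), and also $f_{ij}>g_ig_j$.

The differences $g_i-g_j$ and $f_{il}-f_{jl}$ are odd under the exchange of $h_i$ and $h_j$. Gaussian convolution preserves the positivity of such a function on $h_i>h_j$. So (i) holds for all $\theta$.

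For (ii), again start with $\theta=0$. Let $\bar t_i$ be the mean of the density proportional to $e^{\epsilon t}\lambda_i\Pi$. At fixed $h$,

$$\partial_\epsilon\sum_{i\le k}g_i=\sum_{i\le k<j}\big[g_ig_j(\bar t_i-\bar t_j)-f_{ij}(x_i-x_j)\big].\tag{5.1}$$

The number $\bar t_i-x_i$ is the mean of the density proportional to $e^{\epsilon t}\lambda(t)\Pi(t+x_i)$. Since $\Pi$ is log-concave, $\Pi(t+x_i)/\Pi(t+x_j)$ is nonincreasing when $x_i\ge x_j$. Hence $\bar t_i-x_i\le\bar t_j-x_j$, and every term of Eq. (5.1) is nonpositive.

Thus $-\nabla\partial_\tau L_\tau\in\mathcal C^*$ on the chamber. The vector $\nabla|\nabla L_\tau|^2$ is also in $\mathcal C^*$ there, since its partial sums are $2\sum_{i\le k<j}f_{ij}(g_i-g_j)$. By Eq. (2.3), so is $-\nabla\Delta L_\tau$. For general $\theta$,

$$\partial_\tau\Psi=\phi_{\theta^2}*\partial_\tau L_\tau,\qquad\partial_\theta\Psi=\theta\,\phi_{\theta^2}*\Delta L_\tau,$$

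and Lemmas 3.1 and 3.2 give (ii). ∎

### 5.2 The branches of asymmetric equilibria

By Theorem 4.1, every asymmetric equilibrium has $k$ equal leading shares, for some $1\le k<K$. They exceed the other, equal, shares by a margin $\delta\in(0,1/k)$. We call this a split of *type* $(k,\delta)$. There are $\binom Kk$ splits of each type.

**Theorem 5.2.** *For the simplex with zero rewards and any $\rho\ge0$, there are $q_c>0$ and smooth functions $Q_k:[0,1/k)\to(0,\infty)$ with the following properties.*

*(i) A split of type $(k,\delta)$ is an equilibrium if and only if $q=Q_k(\delta)$. It is degenerate exactly when $Q_k'(\delta)=0$. Its index is $k-1$ if $Q_k'(\delta)>0$, and $k$ if $Q_k'(\delta)<0$.*

*(ii) The deadlock is stable for $q<q_c$ and has index $K-1$ for $q>q_c$.*

*(iii) $Q_k(0)=q_c$, the slope $Q_k'(0)$ has the sign of $2k-K$, and $Q_k(\delta)\to\infty$ as $\delta\to1/k$.*

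*(iv) $Q_k(\delta)<Q_{k+1}(\delta)$ for $k\le K-2$ and $0<\delta<1/(k+1)$.*

*Proof.* Let $\mathbf 1_k=e_1+\dots+e_k$ and $\psi_k(s)=\Psi(s\mathbf 1_k)$. The map $G$ sends the margin $\delta$ to

$$G_k(\delta,q)=(g_1-g_K)(\beta\delta\mathbf 1_k)=\frac{K}{k(K-k)}\big(\psi_k'(\beta\delta)-\psi_k'(0)\big).$$

The gain $Y_k=G_k/\delta$ is smooth up to $\delta=0$, where it equals the eigenvalue of $DG$ at the deadlock. By Eq. (2.1) and Lemma 5.1,

$$\partial_qY_k\ge K\beta'f_{1K}(\beta\delta\mathbf 1_k)>0.$$

This holds for $\delta>0$, and by continuity for $\delta=0$.

At $q=0$ we have $Y_k=0$. As $q\to\infty$, the convex function $\psi_k$ tends to $\max(s,0)$, so $Y_k\to1/(k\delta)>1$ for $0<\delta<1/k$. Also $Y_k(0,q)>1$ for large $q$, by Theorem 4.2. Hence $Y_k=1$ has a unique solution $q=Q_k(\delta)$, which is smooth in $\delta$. Statement (ii) holds with $q_c=Q_k(0)$.

On this curve, the radial eigenvalue is $\partial_\delta G_k=1-\delta Q_k'\,\partial_qY_k$. The face has dimension $k-1$, so Theorem 4.1 gives (i).

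The cubic Taylor term of $\Psi$ at the origin is symmetric and invariant under translation along $\mathbf 1$. It is therefore a multiple of $\sum_i(h_i-\bar h)^3$. For $K=2$ this polynomial vanishes. For $K\ge3$ its derivative $\partial_1\partial_2\partial_3$ is $12/K^2$, so the multiple is positive by Lemma 5.1(i). Its value at $\mathbf 1_k$ is $k(K-k)(K-2k)/K^2$. Thus

$$\operatorname{sign}\psi_k'''(0)=\operatorname{sign}(K-2k),\tag{5.2}$$

which gives the sign of $Q_k'(0)$. The limit in (iii) holds because $G_k$ is continuous and $G_k<1/k$ everywhere.

Finally, raise the coordinate $h_{k+1}$ from $0$ to $s>0$, so that $s\mathbf 1_k$ becomes $s\mathbf 1_{k+1}$. The derivative of $g_1-g_K$ along this path is $f_{K,k+1}-f_{1,k+1}<0$. So $G_{k+1}<G_k$ for $\delta,q>0$, which gives (iv). ∎

### 5.3 The exact number of equilibria

It remains to count the folds of the curves $Q_k$. The following lemma is proved in Appendix A.1.

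**Lemma 5.3.** *If $\theta=0$, then $(\log\psi_k'')''<0$ on $\mathbb R$.*

**Theorem 5.4.** *Consider the simplex with zero rewards. There is $\rho_0>0$, depending on the fixed parameters but not on $q$, such that the following holds for $0\le\rho\le\rho_0$. If $K=2$, it holds for every $\rho$.*

*For $k\ge K/2$, $Q_k'>0$ on $(0,1/k)$. For $k<K/2$, $Q_k$ has exactly one critical point, a nondegenerate minimum with value $q_k$, and $0<q_1<q_2<\dots<q_c$. Hence the number of equilibria with $k$ leaders is $\binom Kk$ times*

- *$0$, $1$, $2$ or $1$, according as $q<q_k$, $q=q_k$, $q_k<q<q_c$ or $q\ge q_c$, if $k<K/2$;*
- *$0$ or $1$, according as $q\le q_c$ or $q>q_c$, if $k\ge K/2$.*

*Including the deadlock, there are at most $2^K-1$ equilibria, with equality for all $q>q_c$. For $K\ge3$, the stable equilibria are exactly the deadlock when $q<q_c$, and one single-leader equilibrium per destination when $q>q_1$.*

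*Proof.* Take $\bar q$ from Theorem 4.2 with $\bar\rho=1$. By Lemma 5.3 and compactness, there is $\rho_0\in(0,1]$ such that $(\log\psi_k'')''<0$ for all $k$, $0\le s\le\tau(0)$, $q\le\bar q$ and $\rho\le\rho_0$.

Suppose $Q_k'(\delta)=0$ with $\delta>0$. The equilibrium is degenerate, so $q=Q_k(\delta)\le\bar q$. The identity $\partial_\delta G_k=G_k/\delta$ says that $\psi_k''(s)$, at $s=\beta\delta$, equals the average of $\psi_k''$ over $[0,s]$. So $\psi_k''$ is not strictly monotone on $[0,s]$. Strict log-concavity then forces

$$\psi_k'''(0)>0>\psi_k'''(s).$$

By Eq. (5.2), the first inequality gives $k<K/2$. The second gives

$$Q_k''=-\frac{\partial_\delta^2G_k}{\delta\,\partial_qY_k}>0.$$

Thus $Q_k$ has no critical point in $(0,1/k)$ if $k\ge K/2$, and at most one otherwise. Theorem 5.2 gives all remaining claims.

If $K=2$, then $\psi_1''$ is a one-dimensional Gaussian convolution of its value at $\theta=0$. It is log-concave by Prékopa's theorem, which states that marginals of log-concave functions are log-concave (Prékopa 1973). It is also even, positive, analytic and integrable, so it is strictly decreasing for $s>0$. The argument above then excludes critical points for every $\rho$. ∎

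For $K=2$, this is the pitchfork diagram computed numerically by Lori and Grover (2026). For $K\ge3$, stable consensus and stable deadlock coexist on $(q_1,q_c)$.

### 5.4 Unequal rewards

Rewards translate the argument of $M$, so the fixed-point equation becomes

$$v=g(h),\qquad h=\beta v+\eta\mu.$$

We need the following inequality, which is proved in Appendix A.2.

**Lemma 5.5.** *Let $h_1\ge\dots\ge h_K$ and $k<K$. If $z$ has zero sum and is supported on the first $k$ coordinates, then*

$$(h_k-h_{k+1})\,z^{\top}\nabla^2\Psi(h)z\ge(g_k-g_{k+1})(h)\,|z|^2.$$

**Theorem 5.6.** *Consider the simplex with arbitrary rewards and any $q,\rho\ge0$. Label the shares of an equilibrium so that $v_1\ge\dots\ge v_K$. If $v_k>v_{k+1}$ although $\mu_k\le\mu_{k+1}$, then $DG$ has at least $k-1$ eigenvalues in $[1,\infty)$. Consequently, at every stable equilibrium,*

$$v_i>v_j\iff\mu_i>\mu_j\qquad\text{for all }i,j\ge2.$$

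*Proof.* By Lemma 5.1(i) and symmetry, $h$ and $v$ have the same order and the same ties. The hypothesis therefore gives

$$0<h_k-h_{k+1}\le\beta(v_k-v_{k+1}).$$

By Lemma 5.5, $\beta z^\top\nabla^2\Psi z\ge|z|^2$ on a subspace of $\mathbf 1^\perp$ of dimension $k-1$. The min–max principle proves the first claim.

At a stable equilibrium, for $k\ge2$, it follows that $v_k>v_{k+1}$ implies $\mu_k>\mu_{k+1}$. If instead $v_k=v_{k+1}$, then $h_k=h_{k+1}$, and so $\mu_k=\mu_{k+1}$. ∎

The exception for the winner is necessary. The stable equilibria of Theorem 4.2 persist under small changes of the rewards, so the destination with the lowest reward can win.

## 6 Conclusions and Discussion

For isotropic agents with a centered Gaussian initial law, the equilibria of the min-LQG game on a regular polytope are organized by its faces. The symmetry axes, on which equivariant bifurcation theory finds local branches, contain all equilibria at every value of $q$. Short lists are unstable, and among interchangeable options no equilibrium has three distinct shares.

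Regularity cannot simply be replaced by equivalence of the destinations. On a thin rectangle, the game splits into two binary games with different thresholds. Just above the larger threshold, there are equilibria that point to no face center.

Two counting questions remain open. For the simplex with $K\ge3$ and a large initial spread, we have not excluded additional folds of the curves $Q_k$. For the other regular polytopes, Theorem 4.1 reduces the problem to $d$ scalar equations, but we have counted their roots only for large $q$.

We have also not addressed temporal stability, or the selection of an equilibrium by a finite population. Selection results exist for other linear-quadratic potential games (Cecchin and Dianetti 2026), and the present classification identifies the candidates for such a result here.

## Appendix A

### A.1 Proof of Lemma 5.3

Let $M_1=\sqrt\tau\max_{i\le k}Z_i$ and $M_2=\sqrt\tau\max_{j>k}Z_j$. They are independent. Their densities $p_1,p_2$ are rescalings of functions $n\Phi'\Phi^{n-1}$, so they are log-concave. Write $U=e^{\psi_k}=A+D$, where

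$$A(s)=\mathbb E[e^{s+M_1};\,s+M_1>M_2],\qquad D(s)=\mathbb E[e^{M_2};\,s+M_1<M_2].$$

Then $A'=A+\chi$ and $D'=-\chi$, with

$$\chi(s)=\int e^tp_1(t-s)p_2(t)\,dt.$$

By Prékopa's theorem $\chi$ is log-concave, so $\ell=\chi'/\chi$ is nonincreasing. Moreover,

$$\frac A\chi=\int_0^\infty e^x\frac{\chi(s-x)}{\chi(s)}\,dx,\qquad\frac D\chi=\int_0^\infty\frac{\chi(s+x)}{\chi(s)}\,dx.$$

The first ratio is nondecreasing and the second is nonincreasing. Differentiating them gives

$$A+\chi-A\ell\ge0,\qquad\chi+D\ell\ge0.\tag{A.1}$$

Since $U'=A$, we have $\psi_k''=N/U^2$ with $N=AD+\chi U$. Direct differentiation gives

$$N'=D(A+\chi)+U\chi\ell,\qquad N''=(D-\chi)(A+\chi)+U\chi(\ell+\ell^2+\ell').$$

Comparing the coefficients of $1,\ell,\ell^2,\ell'$ yields the identity

$$(N')^2-NN''=U\chi\big[(A+\chi-A\ell)(\chi+D\ell)-N\ell'\big].$$

The right side is nonnegative by Eq. (A.1). Hence $N$ is log-concave, and $(\log\psi_k'')''\le-2\psi_k''<0$. ∎

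### A.2 Proof of Lemma 5.5

The inequality is linear in $\Psi$. As an inequality between distributions on the open chamber, it survives averaging and locally uniform limits. Since $\Psi$ is smooth, it suffices to obtain $\Psi$ in this way, up to constants, from functions that satisfy it.

**Step 1: Independent utilities.** Let $H$ be a smooth positive distribution function with bounded density and finite mean. Suppose that $\lambda=H'/H$ is nonincreasing and convex. Let $\Psi^H(h)=\mathbb E\max_j(h_j+\varepsilon_j)$, with the $\varepsilon_j$ independent of law $H$. Put $\lambda_j=\lambda(t-h_j)$ and $\Pi(t)=\prod_jH(t-h_j)$. Then

$$\Pi'=\Pi\sum_j\lambda_j,\qquad\partial_j\Psi^H=\int\lambda_j\Pi\,dt,\qquad-\partial_i\partial_j\Psi^H=\int\lambda_i\lambda_j\Pi\,dt\quad(i\ne j).$$

Consequently,

$$z^\top\nabla^2\Psi^Hz=\int\Pi\sum_{i<j}\lambda_i\lambda_j(z_i-z_j)^2dt=\int\Pi'\min_{y\in\mathbb R}\sum_i\lambda_i(z_i-y)^2dt\ge|z|^2\int\lambda_k\Pi'\,dt.$$

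The last step uses $\lambda_i\ge\lambda_k$ for $i\le k$, and $\sum_{i\le k}(z_i-y)^2\ge|z|^2$.

By convexity, $\lambda_k-\lambda_{k+1}\le-(h_k-h_{k+1})\lambda'(t-h_k)$. By Tonelli's theorem, $-\int\lambda'(t-h_k)\Pi\,dt\le\int\lambda_k\Pi'\,dt$. Together these prove the inequality for $\Psi^H$.

**Step 2: Admissible laws.** For real numbers $\zeta_1,\dots,\zeta_N$, let

$$H_0(t)=\prod_{n=1}^N\Phi\Big(\frac{t-\zeta_n}{\sqrt\tau}\Big),\qquad H=\phi_{\theta^2}*H_0.$$

The function $H$ is log-concave by Prékopa's theorem, so $H'/H$ is nonincreasing. The function $\Phi'/\Phi$ is convex (Sampford 1953), so $H_0'/H_0$ is convex.

This convexity survives Gaussian smoothing, a fact in the spirit of Ellis et al. (1976). To prove it, let

$$\mathcal T=(x_2-x_3)\partial_1+(x_3-x_1)\partial_2+(x_1-x_2)\partial_3.$$

The ratio $H'/H$ is convex exactly when $\mathcal T[H(x_1)H(x_2)H(x_3)]\ge0$ for $x_1\ge x_2\ge x_3$. The operator $\mathcal T$ generates a rotation, and $\mathcal TH_0^{\otimes3}$ is antisymmetric. So, for $\theta>0$,

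$$\mathcal TH^{\otimes3}(x)=\int_{x_1'\ge x_2'\ge x_3'}\det\big[\phi_{\theta^2}(x_i-x_j')\big]\,\mathcal TH_0^{\otimes3}(x')\,dx'.$$

The determinant is nonnegative for ordered $x$ and $x'$, by total positivity of the Gaussian kernel (Karlin 1968). Hence Step 1 applies to $H$.

**Step 3: Approximation of $\Psi$.** Let the $\zeta_n$ be independent standard Gumbel variables, and let $Z^n$ be independent copies of $Z$. The logit identity $\mathbb E\max_n(a_n+\zeta_n)=\log\sum_ne^{a_n}+\text{const}$ (see McFadden 1974) gives

$$\Psi_N(h):=\mathbb E\log\frac1N\sum_{n=1}^Ne^{M(h+\theta\xi+\sqrt\tau Z^n)}=\mathbb E\max_j(h_j+\varepsilon_j)+\text{const},$$

where $\varepsilon_j=\theta\xi_j+\max_n(\zeta_n+\sqrt\tau Z_j^n)$. Given the $\zeta_n$, the $\varepsilon_j$ are independent, with the law $H$ of Step 2. So $\Psi_N$ satisfies the inequality in the sense of distributions.

The logarithm above lies between the sample means of $M$ and of $e^M$, which are bounded in $L^2$. The law of large numbers, applied conditionally on $\xi$, therefore gives $\Psi_N\to\Psi$ pointwise. The convergence is locally uniform because the $\Psi_N$ share a Lipschitz constant. ∎
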